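\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,tabularx}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\fg}{\mathfrak g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
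\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Tr}{Tr}
\title{Rigidity and Exact Reduction of Analytic Learning States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Some differences between checkpoints are exposed by later training, and others never are. For real-analytic models of arbitrary architecture, in exact arithmetic, we determine when two checkpoints give the same outputs under every training stream. From zero buffers and at fixed hyperparameters, Nesterov momentum identifies the model and its weights up to a Euclidean isometry of the affine subspace available to training. So does every positive mixture of two or more momentum rates. Heavy-ball momentum identifies exactly the iterated inner products of output gradients. Outside a closed null set of weights, these same invariants classify all multi-stage responses under Euclidean write budgets, and their level sets are the fibers of a submetry. For AdamW with controllable step sizes, signed coordinate partitions account for every equivalence between complete states at a common clock.

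From zero memory, the equivalences of AdamW, Nesterov momentum, heavy ball and plain gradient descent are strictly nested. For octonion multiplication, heavy ball hides seven of sixteen dimensions although the only isometries preserving the model are $\pm I$. Nesterov momentum hides none. The proof traces this difference to the eigenvalue $-1$ of the graph of rooted trees.
\end{abstract}

\section{Introduction}
A checkpoint contains more than its outputs, and an optimizer has access to only part of the remainder. Let $F:\R^d\to\R^n$ send the weights of a model to its outputs on a finite set of inputs. A training step selects a vector $a\in\R^n$ and hands $\nabla\ip aF$ to the optimizer. Take two checkpoints $(F,x)$ and $(F',x')$, which may differ in architecture and in the number of weights. They are \emph{equivalent} for that optimizer when
\begin{equation}\label{eq:equiv}
 F(x_t)=F'(x'_t)\qquad\text{for all }t\ge0\text{ and all common streams }a_1,a_2,\ldots
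\end{equation}
The classes of this relation form the smallest state from which training can be predicted.

Wang defines this predictive quotient at the level of sets \cite{fingerprints} and gives a congruence criterion for exact reductions \cite[Theorem~6.1]{wang}. The criterion does not say what the classes are, but \cite{wang} supplies several clues. The response Gram determines neither the finite-budget response set nor the next Gram (Theorem~4.7 and Example~6.3 there). A cubic invariant gives the first correction (Theorem~4.4). Compatible coordinate partitions suffice for an exact reduction (Theorem~6.2), and signed permutations are the changes of rank coordinates that preserve the first AdamW write of a new adapter (Proposition~12.1). The present paper computes the classes for every real-analytic model. Table~\ref{tab} lists the answers.

\begin{table}[ht]\centering\small
\caption{What the future determines about a real-analytic checkpoint.}\label{tab}
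\begin{tabularx}{\linewidth}{@{}YYY@{}}\toprule
Actions & Complete invariant & Conditions\\\midrule
AdamW (Theorem~\ref{thm:adam}) & State up to a signed coordinate partition & Any moments, common clock, controllable step sizes\\
Nesterov and other mixed momentum (Theorem~\ref{thm:rigid}) & Model and weights up to an isometry of the active space & Zero buffers, fixed hyperparameters\\
Heavy ball (Theorem~\ref{thm:hb}) & All iterated Grams & Zero buffer, fixed hyperparameters\\
Arbitrary writes with budgets (Theorem~\ref{thm:budget}) & All iterated Grams & Euclidean cost, regular checkpoints\\\bottomrule
\end{tabularx}
\end{table}

\paragraph{From one Gram to the whole future.}
The iterated Grams are the entries of
\begin{equation}\label{eq:hierarchy}
 \Psi_0=F,\qquad \Psi_{j+1}=\bigl(\Psi_j,\;D\Psi_j\,D\Psi_j^\top\bigr).
\end{equation}
At regular checkpoints, which have full measure, they answer two questions at once. They decide which sequences of outputs a controller can afford, and they decide what heavy-ball training will do. The resulting classes are equidistant submanifolds, and they need not be orbits of any group of isometries. Mixing in a second momentum rate removes this freedom. Equivalence then forces the two models to be the same function of their active weights, up to a rigid motion. Plain gradient descent lies on the other side: it can fail to detect an iterated Gram (Theorem~\ref{thm:strict}).

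\paragraph{Mathematical connections.}
Classical identifiability theorems recover a network from its input--output function within a prescribed architecture \cite{albertini,fefferman}. Recent work on training asks when gradient flow descends to a given lifted variable \cite{marcotte}, and when an optimizer commutes with a given reparameterization \cite{kim}. The closest results are those of Yi and You \cite{yiyou}. They classify conservation laws for linear networks and Transformers, show that heavy ball retains skew quantities which Nesterov momentum loses, and study which directions of a deep linear network affect future predictions. Here no architecture, lifting or symmetry group is given in advance.

The tools come from several sources. We use the Lie-algebraic method of nonlinear control \cite{hermann,jakubczyk} and Krener's maximal-rank argument \cite{krener}. Inner products of gradients arise as double brackets in mechanics \cite{lewis,mclachlan} and in the realization theory of gradient systems \cite{cortes}. In geometry they are called transnormal products \cite{mrquad}. Alexandrino \cite{alexandrino} and Mendes and Radeschi \cite{mr} build equidistant decompositions from transnormal maps and Laplacian algebras, and Corollary~\ref{cor:submetry} follows that pattern. The rigidity proof uses Butcher's elementary differentials \cite{butcher} and Athanasiadis's computation of the spectrum of the tree graph \cite{athanasiadis}. To our knowledge the classifications in Table~\ref{tab}, and the appearance of that spectrum in momentum methods, are new.

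\paragraph{Notation and scope.}
A \emph{model} is a real-analytic map defined on all of $\R^d$, and $f_a=\ip aF$. This includes Transformers with softmax attention, GELU or SiLU activations, regularized normalization and low-rank adapters. It excludes ReLU activations. Arithmetic is exact and gradients are not clipped. Costs are Euclidean, which covers a constant physical metric after whitening. We write $[U,V]=DV\,U-DU\,V$.

\section{Checkpoints and the paired system}
\subsection{Momentum rules and two invariants}
\begin{definition}[Momentum rule]\label{def:rule}
Fix rates $0\le\beta_1<\dots<\beta_K<1$ and weights $\gamma_j>0$. On input $a\in\R^n$ the rule performs
\[
 p_j^+=\beta_jp_j+\nabla f_a(x),\qquad x^+=x+\textstyle\sum_j\gamma_jp_j^+ .
\]
Buffers start at zero unless stated otherwise. For $K=1$ the rule is \emph{gradient descent} if $\beta_1=0$ and \emph{heavy ball} if $\beta_1>0$. For $K\ge2$ it is \emph{mixed}.
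\end{definition}
Nesterov momentum, with $x$ the point where the gradient is evaluated \cite{sutskever}, is the mixed rule with rates $(0,\beta)$ and weights $(\eta,\eta\beta)$. Quasi-hyperbolic momentum \cite{qhm} and aggregated momentum \cite{aggmo} are also mixed, apart from their single-rate cases.

Under squared loss, $a$ is the target minus the present output. Thus \eqref{eq:equiv} means agreement for every sequence of targets. The output difference at time $t$ is analytic in $(a_1,\dots,a_t)$. Restricting the inputs to a nonempty open set therefore gives the same relation. Moreover, a single random stream whose initial segments have densities separates an inequivalent pair almost surely.

\begin{definition}[Active space]
The \emph{active space} $T_x$ of $(F,x)$ is the smallest linear subspace $T\subseteq\R^d$ with $\nabla f_a(x+T)\subseteq T$ for all $a$. Two checkpoints are \emph{isometric} if there is a linear isometry $Q$ of $T_x$ onto $T'_{x'}$ with
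\[
 F'(x'+Qu)=F(x+u)\qquad(u\in T_x).
\]
\end{definition}

\begin{definition}[Gram words]
Let $\A$ be the free commutative nonassociative algebra on the vector space $\R^n$, without unit and with product $\diamond$. It is graded by the number of letters. Evaluate $g\in\A$ on a model linearly, by
\[
 a_F=f_a,\qquad (g\diamond h)_F=\ip{\nabla g_F}{\nabla h_F}.
\]
Two checkpoints are \emph{Gram equivalent} if $g_F(x)=g_{F'}(x')$ for all $g\in\A$.
\end{definition}
The functions $g_F$ are the linear combinations of entries of the maps \eqref{eq:hierarchy}.

\subsection{The silent set}
Run both models together on $E=\R^d\oplus\R^{d'}$, with position $z=(x,x')$ and the indefinite form $\sip{(u,u')}{(v,v')}=\ip uv-\ip{u'}{v'}$. For $g\in\A$ put
\[
 \tilde g(z)=g_F(x)-g_{F'}(x'),\qquad X_g(z)=\bigl(\nabla g_F(x),\nabla g_{F'}(x')\bigr).
\]
Direct differentiation gives
\begin{equation}\label{eq:pair}
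 D\tilde g[\zeta]=\sip{X_g}{\zeta},\qquad
 D\tilde g[X_h]=\widetilde{g\diamond h},\qquad
 DX_g[X_h]+DX_h[X_g]=X_{g\diamond h}.
\end{equation}

For a subset $\cZ$ of a finite-dimensional vector space, let $\cI(\cZ)$ be the set of analytic functions on that space which vanish on $\cZ$. Let $\fg(\cZ)$ be the set of analytic vector fields $U$ with $U\cI(\cZ)\subseteq\cI(\cZ)$.

\begin{lemma}[Tangent fields]\label{lem:tangent}
The space $\fg(\cZ)$ is a Lie algebra, and it contains every analytic pointwise limit of its elements. If $\Theta_s$ is an analytic family of maps with $\Theta_0=\mathrm{id}$ and $\Theta_s\cZ\subseteq\cZ$, then $\partial_s\Theta_s|_{s=0}\in\fg(\cZ)$.
\end{lemma}
\begin{proof}
Commutators of derivations preserving $\cI(\cZ)$ preserve it. The equations $D\phi(\xi)U(\xi)=0$, for $\phi\in\cI(\cZ)$ and $\xi\in\cZ$, pass to pointwise limits. For the last claim differentiate $\phi(\Theta_s\xi)=0$.
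\end{proof}

Now fix a momentum rule with some positive rate, acting on $E$ with gradient $X_a$. A buffer of rate zero is overwritten before it is read, so we drop it from the state. Put
\[
 c_j=\frac{\gamma_j}{1-\beta_j},\qquad c=\sum_{j=1}^Kc_j,\qquad
 w_j=-c_j\beta_jp_j\quad(\beta_j>0),\qquad y=z-\sum_jw_j .
\]
The point $y$ is where the weights come to rest under zero inputs. Since $\gamma_j+c_j\beta_j=c_j$, one step is the composite $\Lambda_1\circ\Theta_a$ of
\begin{equation}\label{eq:split}
 \Theta_a(y,w)=\bigl(y+cX_a(z),\,(w_j-c_jX_a(z))_j\bigr),\qquad
 \Lambda_t(y,w)=\bigl(y,(\beta_j^tw_j)_j\bigr).
\end{equation}
The \emph{silent set} $\cZ$ consists of the states $(y,w)$ from which the two outputs agree under every stream. It is the common zero set of a family of analytic functions, and every step maps it into itself. Two checkpoints are equivalent exactly when $(z,0)\in\cZ$. We abbreviate $\cI=\cI(\cZ)$ and $\fg=\fg(\cZ)$.

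\begin{lemma}[Real time from a fixed rule]\label{lem:time}
The silent set is preserved by $\Lambda_t$ for every real $t$, and by every $\Theta_a$.
\end{lemma}
\begin{proof}
Let $\xi\in\cZ$ and $\phi\in\cI$. The Taylor series of $\phi$ in $w$ gives, for all large $t$, an absolutely convergent expansion $\phi(\Lambda_t\xi)=\sum_\rho b_\rho\rho^t$. Here $\rho$ ranges over the distinct products of the positive rates, and only finitely many of these exceed any given positive number. Suppose some $b_\rho\ne0$, and take the largest such $\rho$. Then $\rho^{-t}\phi(\Lambda_t\xi)\to b_\rho$ as $t\to\infty$. But $\Lambda_1$ is the step with input zero, so $\phi(\Lambda_t\xi)=0$ at every positive integer $t$. Hence all $b_\rho$ vanish, and analyticity in $t$ gives $\phi(\Lambda_t\xi)=0$ for every real $t$. Finally, $\Theta_a$ is a step followed by $\Lambda_{-1}$.
\end{proof}

\section{Rigidity under mixed momentum}
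\subsection{Rooted trees and their spectrum}
Let $\tau$ be a rooted tree whose vertices $v$ carry inputs $a_v\in\R^n$. If its root is $r$ and the subtrees at the children of $r$ are $\tau_1,\dots,\tau_k$, its elementary differential is the vector field
\[
 X_\tau=D^kX_{a_r}[X_{\tau_1},\dots,X_{\tau_k}].
\]
By the product rule, $DX_\tau[X_\sigma]$ is the sum of the elementary differentials obtained by making the root of $\sigma$ a child of one vertex of $\tau$.

For a vertex $v\in\tau_i$, form $\tau^v$ by detaching $\tau_i$ from $r$ and making $r$, with its other subtrees, a child of $v$. The root of $\tau^v$ is the root of $\tau_i$. On the rooted trees with a fixed vertex set $V$, define the matrix $N_{\tau\sigma}=\#\{v\ne r:\tau^v=\sigma\}$. The next lemma and its counting proof are due to Athanasiadis \cite{athanasiadis}.

\begin{lemma}[Tree spectrum]\label{lem:spectrum}
Every eigenvalue of $N$ belongs to $\{-1,0,1,\dots,|V|-1\}$.
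\end{lemma}
\begin{proof}
The operation $\tau\mapsto\tau^v$ is undone by the following move on $\sigma$: choose a vertex $r$ other than the root, delete the edge to its parent, and make the old root a child of $r$. Every such move undoes exactly one operation. So $N^\top$ is the adjacency matrix of these moves.

A sequence of $\ell\ge1$ moves is determined by its initial tree and its successive roots, which form a walk in the loopless complete graph on $V$. Let $S$ be the set visited by the walk. Afterwards, each vertex of $S$ other than the final root has as parent the vertex to which the walk last left it. Vertices outside $S$ keep their parents. Hence a closed walk of roots returns the tree to itself exactly when the initial parents on $S$ are these last exits. The number of such trees is the number $\varphi(S)$ of spanning forests with root set $S$. Inclusion--exclusion over the visited set gives
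\[
 \Tr N^\ell=\sum_{S\subseteq V}\varphi(S)\sum_{\varnothing\ne U\subseteq S}(-1)^{|S\setminus U|}\bigl((|U|-1)^\ell+(|U|-1)(-1)^\ell\bigr).
\]
The sequences $\ell\mapsto\mu^\ell$ for distinct nonzero $\mu$ are linearly independent, which proves the claim.
\end{proof}

\subsection{The isometry theorem}
\begin{theorem}[Mixed momentum determines the model]\label{thm:rigid}
Under any mixed rule, two checkpoints are equivalent if and only if they are isometric. Isometric checkpoints are equivalent under every momentum rule.
\end{theorem}
\begin{proof}
Let $Q$ be an isometry of checkpoints. Differentiate $F'(x'+Qu)=F(x+u)$ along $T_x$. Since the gradients lie in the active spaces, this gives $\nabla f'_a(x'+Qu)=Q\nabla f_a(x+u)$. Thus $Q$ matches the displacements and buffers at every step of any momentum rule.

For the converse, let $*$ be the index of the smallest positive rate. Because the rule is mixed,
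\[
 \nu=c_*/c\in(0,1).
\]
For an analytic field $Y$ on $E$, write $Y^\uparrow=Y(y)\cdot\partial_{w_*}$. Let $W$ be the vector space of fields $Y$ with $Y^\uparrow\in\fg$. We show that $W$ contains every elementary differential.

Put $\ell_t=y+\sum_j\beta_j^tw_j$ and $s=\beta_*^t$. By Lemma~\ref{lem:time}, the maps $\Lambda_{-t}\Theta_{\varepsilon a}\Lambda_t$ preserve $\cZ$. Their derivative at $\varepsilon=0$ is
\[
 U_t=X_a(\ell_t)\cdot e_t\in\fg,\qquad e_t=c\,\partial_y-\sum_jc_j\beta_j^{-t}\partial_{w_j}.
\]
Take $Y_1,\dots,Y_k\in W$, all evaluated at $y$. The iterated bracket $B_t=[Y_k^\uparrow,[\dots,[Y_1^\uparrow,U_t]]]$ lies in $\fg$ and equals
\begin{equation}\label{eq:bracket}
 s^kD^kX_a(\ell_t)[Y_1,\dots,Y_k]\cdot e_t
 -c\,s^{k-1}\sum_{i=1}^kDY_i\Bigl[D^{k-1}X_a(\ell_t)[Y_1,\dots,\widehat{Y_i},\dots,Y_k]\Bigr]\cdot\partial_{w_*}.
\end{equation}
This follows by induction on $k$. Differentiating \eqref{eq:bracket} along $Y_{k+1}^\uparrow$ changes only $\ell_t$, in the direction $sY_{k+1}$. Differentiating $Y_{k+1}^\uparrow$ along \eqref{eq:bracket} uses only its $y$-component, and supplies the term $i=k+1$.

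As $t\to\infty$ we have $\ell_t\to y$ and $se_t\to-c_*\partial_{w_*}$. The limit of $-c^{-1}s^{1-k}B_t$ and Lemma~\ref{lem:tangent} therefore give
\begin{equation}\label{eq:closure}
 \nu D^kX_a[Y_1,\dots,Y_k]+\sum_{i=1}^kDY_i\Bigl[D^{k-1}X_a[Y_1,\dots,\widehat{Y_i},\dots,Y_k]\Bigr]\in W.
\end{equation}
The case $k=0$ gives $X_a\in W$. Suppose $W$ contains the differentials of all trees with fewer than $|V|$ vertices, and fix inputs on $V$. For a tree $\tau$ on $V$, apply \eqref{eq:closure} with $a=a_r$ and $Y_i=X_{\tau_i}$. The result is
\[
 \nu X_\tau+\sum_\sigma N_{\tau\sigma}X_\sigma\in W .
\]
By Lemma~\ref{lem:spectrum}, $\nu I+N$ is invertible. Hence every $X_\tau$ lies in $W$.

Now let $(z,0)\in\cZ$, and let $T\subseteq E$ be spanned by all vectors $X_\tau(z)$. The output difference $\tilde a(y+\sum_jw_j)$ belongs to $\cI$. Applying $X_{\tau_1}^\uparrow\cdots X_{\tau_k}^\uparrow$ and evaluating at $(z,0)$ gives
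\[
 D^k\tilde a(z)[X_{\tau_1}(z),\dots,X_{\tau_k}(z)]=0\qquad(k\ge0).
\]
By analyticity $\tilde a=0$ on $z+T$. For $\zeta\in T$, the first identity in \eqref{eq:pair} now yields
\[
 \sip{X_\tau(z)}{\zeta}=D^{k+1}\tilde a_r(z)[X_{\tau_1}(z),\dots,X_{\tau_k}(z),\zeta]=0 .
\]
Thus $|u|=|u'|$ for all $(u,u')\in T$, and $T$ is the graph of a linear isometry $Q$ between its two projections.

The first projection is spanned by the elementary differentials of $F$ at $x$. These lie in $T_x$, by induction on the tree. Their span also contains every Taylor coefficient of $\nabla f_a$ along that span, so it equals $T_x$. Likewise the second projection is $T'_{x'}$. The vanishing of all $\tilde a$ on $z+T$ is the identity $F'(x'+Qu)=F(x+u)$.
\end{proof}
For Nesterov momentum $\nu=\beta$. For heavy ball $\nu=1$, and the induction meets the eigenvalue $-1$.

\begin{corollary}[Recovery of the buffers]
Let two states with arbitrary buffers be equivalent under a mixed rule. Suppose the active spaces at their resting points are $\R^d$ and $\R^{d'}$. Then $d=d'$, and some orthogonal $Q$ satisfies $F'(x'+Qu)=F(x+u)$ for all $u$ and $p'_j=Qp_j$ whenever $\beta_j>0$.
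\end{corollary}
\begin{proof}
Let $(y,w)\in\cZ$ be the paired state. Since $\cZ$ is closed, $(y,0)\in\cZ$. The theorem gives an orthogonal $Q$ whose graph is $T=\spn\{X_\tau(y)\}$. Evaluating the same derivatives at $\Lambda_t(y,w)$ shows that every $\tilde a$ vanishes on $\ell_t+T$, as it does on $y+T$. Hence $F$ is invariant under translation by $\delta_t=\sum_jc_j\beta_j^{t+1}(p_j-Q^{-1}p'_j)$, summed over the positive rates. All gradients of $F$ are then orthogonal to $\partial_t\delta_t$. Fullness of the active space forces $\partial_t\delta_t=0$, so $p_j'=Qp_j$. Thus $z\in y+T$, which gives the identity at $(x,x')$.
\end{proof}

\section{Heavy ball and the Gram hierarchy}
This section uses the coordinates $(z,w)\in E\times E$. Put $\mathsf S=w\cdot\partial_z$ and $Y^{\rm v}=Y(z)\cdot\partial_w$.

\begin{lemma}[Transport of Gram equivalence]\label{lem:transport}
Start from $(z,0)$ with $z$ a Gram-equivalent pair, and apply any sequence of the maps
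\[
 (z,w)\mapsto(z,sw),\qquad (z,w)\mapsto(z,w+X_h(z)),\qquad (z,w)\mapsto(z+sw,w),
\]
with $s\in\R$ and $h\in\A$. The final position is a Gram-equivalent pair. In particular $z+X_h(z)$ is one.
\end{lemma}
\begin{proof}
Let $\widetilde\A=\{\tilde g:g\in\A\}$. Let $\cP_k$ consist of the analytic functions $P(z,w)$ that are homogeneous polynomials of degree $k$ in $w$ and satisfy $P(\cdot,X_g)\in\widetilde\A$ for every $g\in\A$. Thus $\cP_0=\widetilde\A$, and we set $\cP_{-1}=0$.

For $P\in\cP_k$, the polynomial $s\mapsto P(\cdot,X_{g+sh})$ takes values in the vector space $\widetilde\A$. Its linear coefficient is $(X_h^{\rm v}P)(\cdot,X_g)$. Hence $X_h^{\rm v}\cP_k\subseteq\cP_{k-1}$. By \eqref{eq:pair},
\[
 D\bigl(P(\cdot,X_g)\bigr)[X_g]=(\mathsf SP)(\cdot,X_g)+\tfrac12(X_{g\diamond g}^{\rm v}P)(\cdot,X_g).
\]
The left side and the last term lie in $\widetilde\A$, so $\mathsf S\cP_k\subseteq\cP_{k+1}$.

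The common zero set of all the $\cP_k$ is invariant under the first map by homogeneity. It is invariant under the other two by Taylor expansion along the flows of $X_h^{\rm v}$ and $\mathsf S$. It contains the starting point, and $\cP_0$ vanishes on it.
\end{proof}

\begin{theorem}[Complete invariant for heavy ball]\label{thm:hb}
Under any heavy-ball rule, two checkpoints are equivalent if and only if they are Gram equivalent.
\end{theorem}
\begin{proof}
Here $c=c_1$, and \eqref{eq:split} becomes
\[
 \Theta_a(z,w)=(z,w-cX_a(z)),\qquad \Lambda_t(z,w)=(z+(\beta_1^t-1)w,\ \beta_1^tw).
\]
Each step is a composite of the maps in Lemma~\ref{lem:transport}. So Gram equivalence persists, and the outputs agree.

Conversely, Lemmas~\ref{lem:tangent} and~\ref{lem:time} place $X_a^{\rm v}$ and $Z=\mathsf S+w\cdot\partial_w$ in $\fg$. By \eqref{eq:pair},
\[
 [X_h^{\rm v},[X_g^{\rm v},Z]]=-X_{g\diamond h}^{\rm v},\qquad X_h^{\rm v}Z\tilde g=\widetilde{g\diamond h}.
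\]
The first identity gives $X_g^{\rm v}\in\fg$ for all $g\in\A$. Starting from $\tilde a\in\cI$, the second gives $\tilde g\in\cI$ for all $g\in\A$. Evaluate at $(z,0)\in\cZ$.
\end{proof}

\begin{proposition}[Finite depth suffices almost everywhere]\label{prop:finite}
Fix a model $F$. For almost every $x$ and every $x'$, the equality $\Psi_{d+1}(x)=\Psi_{d+1}(x')$ implies that $(F,x)$ and $(F,x')$ are Gram equivalent.
\end{proposition}
\begin{proof}
The maximal ranks of $D\Psi_j$ are nondecreasing and at most $d$. So for some $j\le d$, the maps $\Psi_j$ and $\Psi_{j+1}$ have the same maximal rank $r$. If $r=0$ then $F$ is constant, so assume $r>0$.

For each $r$-tuple $\psi$ of entries of $\Psi_j$, cover the set where $D\psi$ has rank $r$ by countably many charts $U_\alpha$, in which $\psi$ is the projection of a box onto a box $B_\alpha\subset\R^r$. On $U_\alpha$ we have $\Psi_{j+1}=h_\alpha\circ\psi$ with $h_\alpha$ analytic. For two charts of the same $\psi$, either $h_\alpha=h_{\alpha'}$ on the convex set $B_\alpha\cap B_{\alpha'}$, or they agree only on a null set. Discard the preimages of these null sets in the charts, together with the null set where $D\Psi_j$ has rank less than $r$.

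Let $x\in U_\alpha$ be a remaining point, and suppose $\Psi_{j+1}(x')=\Psi_{j+1}(x)$. The matrix $D\psi\,D\psi^\top$ is part of $\Psi_{j+1}$, so it is invertible at $x'$. Thus $x'$ lies in some chart $U_{\alpha'}$ of $\psi$, and $h_\alpha=h_{\alpha'}$ near $\psi(x)$. Near both points, $F$ is the same function of $\psi$, and $D\psi\,D\psi^\top=G\circ\psi$ with the same $G$. Since
\[
 \ip{\nabla(\phi\circ\psi)}{\nabla(\chi\circ\psi)}=\ip{\nabla\phi}{G\nabla\chi}\circ\psi,
\]
every Gram word is the same function of $\psi$ near both points.
\end{proof}

\section{Finite budgets and the equidistant quotient}
A controller that chooses arbitrary writes is limited only by their cost. Its future is a set of possible output sequences.

\begin{definition}[Affordable protocols and bisimilarity]
Let $\mathscr L_F(x)$ be the set of finite sequences $(o_j,b_j)_{j=1}^k$ for which there are points $x_0=x,x_1,\dots,x_k$ with $F(x_j)=o_j$ and $|x_j-x_{j-1}|^2\le b_j$.

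A relation $\mathcal B\subseteq\R^d\times\R^{d'}$ is a \emph{cost bisimulation} if each $(x,x')\in\mathcal B$ has the following properties. First, $F(x)=F'(x')$. Second, every $\xi$ admits a $\xi'$ with $(\xi,\xi')\in\mathcal B$ and $|\xi'-x'|\le|\xi-x|$, and likewise with the models exchanged. Checkpoints related by some cost bisimulation are \emph{bisimilar}.
\end{definition}
A protection contract on the outputs after each write, together with any reserve rule charged on the allowances $b_j$, selects a subset of $\mathscr L_F(x)$. Equality of these sets therefore gives the same protected affordable responses under all such contracts.

Put $H_x=\{\nabla g_F(x):g\in\A\}$ and $r_F=\max_x\dim H_x$. Call $x$ \emph{regular} if $\dim H_x=r_F$. By analyticity the other points form a closed null set. The dimension of $H_x$ is the largest rank of a matrix $((g_i\diamond g_j)_F(x))$, so Gram equivalence preserves it.

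Write $L_x$ for the Gram class of $x$ within one model. It is closed. Near a regular point, all words are functions of $r_F$ words with independent gradients. Hence a regular class is an analytic submanifold whose normal spaces are the $H_x$.

\begin{lemma}[One write reaches every class at least cost]\label{lem:write}
If $x$ is regular and $\xi\in\R^d$, there is $u\in H_x$ with $x+u\in L_\xi$ and $|u|\le|\xi-x|$.
\end{lemma}
\begin{proof}
First let $\xi$ be regular, and let $\zeta$ be a point of $L_\xi$ nearest to $x$. Then $v=x-\zeta$ is normal to $L_\xi$, so $v=\nabla h_F(\zeta)$ for some $h\in\A$. By Lemma~\ref{lem:transport}, the map $\mathrm{id}+t\nabla h_F$ sends $L_\zeta$ into $L_{\zeta+tv}$.

For all $t\ne1$ close to $1$, the point $\zeta+tv$ is regular and $I+t\nabla^2h_F(\zeta)$ is invertible. This matrix then maps $H_\zeta^\perp$ onto $H_{\zeta+tv}^\perp$. For $e\in H_\zeta^\perp$,
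\[
 \ip v{(I+t\nabla^2h_F(\zeta))e}=\ip{\nabla h_F(\zeta)+\tfrac t2\nabla(h\diamond h)_F(\zeta)}e=0 .
\]
So $v\in H_{\zeta+tv}$. Since $H$ is continuous on the regular set, $v\in H_x$, and $u=-v$ works. For general $\xi$, approximate by regular points and take a limit of the bounded vectors $u$.
\end{proof}

\begin{theorem}[Budgets are classified by iterated Grams]\label{thm:budget}
Consider the following statements about two checkpoints.
\begin{enumerate}[(a),nosep]
\item They are bisimilar.
\item $\mathscr L_F(x)=\mathscr L_{F'}(x')$.
\item They are Gram equivalent.
\end{enumerate}
Then (a)$\Rightarrow$(b)$\Rightarrow$(c). If both checkpoints are regular, all three statements are equivalent.
\end{theorem}
\begin{proof}
Matching one write at a time proves (a)$\Rightarrow$(b).

Assume (b). For inputs $a_1,\dots,a_k$ and times $t_1,\dots,t_k>0$, put
\[
 V(\varepsilon)=\max_{|x_j-x_{j-1}|\le1}\ \sum_{j=1}^k\Bigl(\varepsilon f_{a_j}(x_j)-\frac{|x_j-x_{j-1}|^2}{2t_j}\Bigr),\qquad x_0=x .
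\]
This is the supremum of $\sum_j(\varepsilon\ip{a_j}{o_j}-b_j/2t_j)$ over the sequences in $\mathscr L_F(x)$ with all $b_j\le1$. So it is the same for both checkpoints.

Let $\Xi_t$ be the flow of $\dot S=\frac12S\diamond S$ on formal series $S=\sum_{m\ge1}S_m$, where $S_m\in\A$ has degree $m$. The system is triangular, so each component of $\Xi_tS$ is polynomial in $t$ and $S$. We claim that $V$ has Taylor series $\sum_m\varepsilon^m(S_m)_F(x)$, where
\begin{equation}\label{eq:nested}
 S=\Xi_{t_1}\bigl(a_1+\Xi_{t_2}(a_2+\dots+\Xi_{t_k}(a_k))\bigr).
\end{equation}

To see this, let $R(\varepsilon,\xi)$ be analytic near $(0,x)$ with $R(0,\cdot)=0$. For $t$ in a bounded interval, the implicit function theorem solves $\zeta=\xi+t\nabla R(\varepsilon,\zeta)$ analytically, with $\zeta=\xi$ at $\varepsilon=0$. Put $R_t(\varepsilon,\xi)=R(\varepsilon,\zeta)-|\zeta-\xi|^2/2t$, which extends analytically by $R_0=R$. Stationarity in $\zeta$ gives
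\[
 \nabla R_t=(\zeta-\xi)/t,\qquad \partial_tR_t=\tfrac12|\nabla R_t|^2 .
\]
If the $\varepsilon$-coefficients of $R$ are the evaluations of a formal series, those of $R_t$ are therefore the evaluations of its image under $\Xi_t$. Apply this from stage $k$ back to stage $1$, adding $\varepsilon f_{a_j}$ before each application. We obtain points $x_j(\varepsilon)\to x$ with
\[
 \frac{x_j-x_{j-1}}{t_j}=\varepsilon\nabla f_{a_j}(x_j)+\frac{x_{j+1}-x_j}{t_{j+1}},
\]
where the last term is absent for $j=k$. They form a critical point of the objective. For small $\varepsilon$ this point is feasible, and the objective is strictly concave on the convex feasible set. So it is the maximizer, and the claim follows.

The linear functional $g\mapsto\tilde g(x,x')$ thus vanishes on each component of \eqref{eq:nested}. By polynomiality this holds for all real $t_j$. Discard the words of degree greater than a fixed $m$, and let $\mathcal O$ be the set of truncated series \eqref{eq:nested}. It is invariant under every $\Xi_t$ and under translation by every $a\in\R^n$. By Lemma~\ref{lem:tangent}, $\fg(\mathcal O)$ contains the constant fields $a$ and the field $U(S)=\frac12S\diamond S$. For constant fields $g,h$ we have $[g,[h,U]]=g\diamond h$. Hence $\fg(\mathcal O)$ contains all constant fields. A linear functional vanishing on the nonempty set $\mathcal O$ then has zero derivative in every direction. As $m$ is arbitrary, (c) follows.

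Finally assume (c) with both checkpoints regular, so that $r_F=r_{F'}$. Let $\mathcal B_0$ be the set of all Gram-equivalent pairs of regular points. Take $(x,x')\in\mathcal B_0$ and a regular $\xi$. Lemma~\ref{lem:write} gives $g\in\A$ with $x+\nabla g_F(x)\in L_\xi$ and $|\nabla g_F(x)|\le|\xi-x|$. Put $\xi'=x'+\nabla g_{F'}(x')$. By Lemma~\ref{lem:transport}, $(\xi,\xi')\in\mathcal B_0$. The word $g\diamond g$ shows that $|\xi'-x'|=|\nabla g_F(x)|$. The same argument applies with the models exchanged. Regular points are dense and the matching points stay bounded, so the closure of $\mathcal B_0$ is a cost bisimulation.
\end{proof}

A \emph{submetry} is a map between metric spaces that sends each closed ball onto the closed ball of the same radius about the image of its center.

\begin{corollary}[The predictive quotient is a submetry]\label{cor:submetry}
For every model $F$, the bisimilarity classes are the fibers of a submetry of $\R^d$. It is the coarsest submetry through which $F$ factors. Its fiber through a regular point is the heavy-ball class of that point, an analytic submanifold of codimension $r_F$.
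\end{corollary}
\begin{proof}
Unions, inverses and composites of cost bisimulations are cost bisimulations. So are closures, by compactness of balls. Hence bisimilarity is a closed equivalence relation. The matching property says that all points of one class have the same distance to any other class, and this distance is attained. It defines a metric for which the quotient map is a submetry. Conversely, if $F$ factors through a submetry, lying in a common fiber is a cost bisimulation. The last assertion follows from Theorems~\ref{thm:hb} and~\ref{thm:budget}, since a Gram class that meets the regular set lies inside it.
\end{proof}

\begin{example}[Regularity is needed]
For $F(x)=x_1^2x_2$, the output and gradient vanish at $(0,0)$ and $(0,1)$. Heavy ball never leaves either point, so they are Gram equivalent. A write of cost $b$ reaches the output $b$ from the second point, but at most $b^{3/2}$ from the first.
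\end{example}

\begin{remark}[Which quotients occur]
By \cite[Theorem~A]{mr}, the fibers of any submetry of a round sphere with smooth fibers are the level sets of a polynomial algebra that contains $|x|^2$ and is preserved by the Laplacian. Such an algebra is closed under inner products of gradients, and finitely many of its elements have the same level sets. Taking these as outputs realizes the given fibers as heavy-ball classes.
\end{remark}

\section{Exact reductions of AdamW}
Fix $0<\beta_1,\beta_2<1$, $\epsilon>0$, $\lambda\ge0$ and $\bar\eta>0$ with $\lambda\bar\eta<1$. In this section an action is a pair $(a,\eta)$ with $0\le\eta\le\bar\eta$. At clock $t$, with $g=\nabla f_a(x)$, AdamW \cite{adamw} acts coordinatewise by
\[
 m^+=\beta_1m+(1-\beta_1)g,\quad v^+=\beta_2v+(1-\beta_2)g^2,\quad
 x^+=(1-\eta\lambda)x+\eta\,\frac{m^+/(1-\beta_1^{t+1})}{\sqrt{v^+/(1-\beta_2^{t+1})}+\epsilon}.
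\]
Consider two states at the same clock, with arbitrary first moments and nonnegative second moments. Stack them as $(z,m,v)$ on $d+d'$ coordinates. Let $J_i(z)\in\R^n$ be the Jacobian column of coordinate $i$ in its own model, and put $\Phi(z)=F(x)-F'(x')$. For a set $I$ of coordinates, $u_I$ denotes $u$ with its entries outside $I$ set to zero.

\begin{definition}[Matching signed partition]
A \emph{signed partition} divides the $d+d'$ coordinates into blocks and assigns a vector $\sigma\in\{0,\pm1\}^{d+d'}$, which on each block is either zero or nowhere zero. Its \emph{column relations} are
\begin{equation}\label{eq:columns}
 J_i=0\quad(\sigma_i=0),\qquad \sigma_iJ_i=\sigma_jJ_j\quad(i,j\text{ in one block}).
\end{equation}
Put $S_0=\spn\{\sigma_I,m_I:I\text{ a block}\}$ and $S=S_0+\R\lambda z$. The partition \emph{matches} the two states if $v$ is constant on blocks, and both $\Phi=0$ and \eqref{eq:columns} hold on $z+S$.
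\end{definition}

\begin{theorem}[Signed partitions are the only mechanism]\label{thm:adam}
Two AdamW states at a common clock give equal outputs under all sequences of actions if and only if some signed partition matches them.
\end{theorem}
\begin{proof}
Suppose \eqref{eq:columns} holds at the positions $z_0=z,\dots,z_{s-1}$ of a trajectory. The gradients used then lie in $\spn\{\sigma_I\}$ and have block-constant squares. Therefore
\begin{equation}\label{eq:memory}
 m_s\in\beta_1^sm+\spn\{\sigma_I\},\qquad v_s-\beta_2^sv\ \text{ is block constant}.
\end{equation}
The space $S_0$ is closed under multiplication by block-constant vectors. If $v$ is also block constant, it follows that
\begin{equation}\label{eq:position}
 z_s\in\textstyle\prod_{j\le s}(1-\eta_j\lambda)\,z+S_0\subseteq z+S .
\end{equation}
Induction on $s$ proves sufficiency.

For necessity, call a \emph{patch} a list of inputs $a_1,\dots,a_s$ with an open box of step-size vectors in $(0,\bar\eta)^s$ on which $(z_s,m_s,v_s)$ is analytic. The empty list is a patch. Choose a patch on which the derivative of $z_s$ attains the largest possible rank. Shrink the box so that the rank is constant and the image of $z_s$ is an embedded submanifold $M$. Shrink further so that each of the functions
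\[
 (v_s)_i,\qquad (v_s)_i-(v_s)_j,\qquad J_i(z_s),\qquad J_i(z_s)\pm J_j(z_s)
\]
vanishes either everywhere or nowhere. Put $i,j$ in one block when $(v_s)_i=(v_s)_j$ and $J_i=\pm J_j$ on the patch. Choose $\sigma$ so that \eqref{eq:columns} holds on $M$, with $\sigma_i=0$ exactly when $J_i$ vanishes there. Equivalence gives $\Phi=0$ on $M$.

The position $z_s$ is affine in $\eta_s$ and equals $z_{s-1}$ at $\eta_s=0$. An analytic identity that holds on $M$ therefore holds at $z_{s-1}$, and inductively at every earlier position. So \eqref{eq:memory} applies. It shows that $v$ is block constant, and hence \eqref{eq:position} applies too.

Fix a point of the box, and let $t$ be the clock after the patch. Choose $a$ so that at this point $\ip a{J_i}\ne0$ whenever $\sigma_i\ne0$, and $\ip a{J_i}^2\ne\ip a{J_j}^2$ whenever $J_i\ne\pm J_j$. Scale $a$ to be small. Append the inputs $\pm a,0,\dots,0$, and let $m^+,v^+$ be the moments after the first of them. Then $v^+$ takes distinct values on distinct blocks. Near the chosen point each entry of $v^+$ is positive or identically zero, so $\sqrt{v^+}$ is analytic. The appended update directions are
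\[
 u_\ell=\frac{\beta_1^\ell}{1-\beta_1^{t+\ell+1}}\cdot\frac{m^+}{\omega_\ell\sqrt{v^+}+\epsilon},\qquad
 \omega_\ell^2=\frac{\beta_2^\ell}{1-\beta_2^{t+\ell+1}}\qquad(\ell\ge0),
\]
and they do not depend on the appended step sizes.

The final position is polynomial in those step sizes. Where they all vanish, its derivative has a range containing $T_{z_s}M$ and $u_\ell-\lambda z_s$. The rank is no smaller at nearby positive step sizes, so maximality forces $u_\ell-\lambda z_s\in T_{z_s}M$ for every $\ell$. Since $u_\ell\to0$, both $\lambda z_s$ and all $u_\ell$ are tangent to $M$.

For distinct $\theta\ge0$, the rational functions $\omega\mapsto(\omega\theta+\epsilon)^{-1}$ are linearly independent on the infinite set $\{\omega_\ell\}$. Hence $(m^+)_I$ is tangent for each block $I$. Comparing the inputs $a$ and $-a$ shows that $\sigma_I$ and $(m_s)_I$ are tangent. By \eqref{eq:memory}, so is $m_I$.

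The point of the box was arbitrary. Thus $M$ is everywhere tangent to the constant fields in $S_0$, and to the radial field if $\lambda>0$. It therefore contains a relatively open subset of $z_s+S_0+\R\lambda z_s$, which equals $z+S$ by \eqref{eq:position}. Analyticity extends $\Phi=0$ and \eqref{eq:columns} to all of $z+S$.
\end{proof}

\begin{corollary}[Weights and moments up to signed permutation]\label{cor:adam}
Suppose that at each of two equivalent AdamW states the Jacobian columns are nonzero and pairwise distinct up to sign. Then $d=d'$, and a signed permutation matrix $P$ satisfies $F'(x'+Pu)=F(x+u)$ for all $u$. It carries the first moment of the first state to that of the second, and $|P|$ does the same for the second moments.
\end{corollary}
\begin{proof}
Take a matching partition. Every block has $\sigma\ne0$ and contains at most one coordinate from each model. The derivative of $\Phi$ along $\sigma_I$ vanishes, so the block contains exactly one from each, say $i$ and $j$. The vectors $\sigma_I$ then span the graph of a signed permutation $P$, and $\Phi=0$ gives the identity between the models. Differentiating $\Phi$ along $m_I$ gives $\sigma_im_i=\sigma_jm_j$. Block constancy gives $v_i=v_j$.
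\end{proof}

\section{Strict separation of the optimizers}
\begin{theorem}[Four distinct equivalences]\label{thm:strict}
For checkpoints started with zero memory, equivalence under each optimizer in the chain
\[
 \text{AdamW}\ \Longrightarrow\ \text{mixed momentum}\ \Longrightarrow\ \text{heavy ball}\ \Longrightarrow\ \text{gradient descent}
\]
implies equivalence under the next. Here AdamW has controllable step sizes. Each converse fails for polynomial models, and the last two fail on an open dense set of checkpoints of a single model.
\end{theorem}
\begin{proof}
With zero moments, a matching partition has $X_a(z+S_0)\subseteq S_0$ and $\Phi=0$ on $z+S_0$. Every momentum rule stays in $z+S_0$, which gives the first implication. The second follows from Theorem~\ref{thm:rigid}, and the third from Theorem~\ref{thm:hb} and Lemma~\ref{lem:transport}.

The identity map of $\R^2$ and its rotation by $\pi/4$ give isometric checkpoints at the origin. Corollary~\ref{cor:adam} shows that AdamW separates them. The two examples below complete the proof.
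\end{proof}

\begin{example}[Seven hidden dimensions without an isometry group]\label{ex:oct}
Let $F(u,v)=uv$ be octonion multiplication on $\R^{16}$. The geometry is that of the octonionic Hopf fibration, a Clifford foliation in the sense of \cite{radeschi}. For $x=(u,v)$ we have $\nabla f_a(x)=P_ax=(a\bar v,\bar ua)$. The matrix $P_a$ is symmetric and $|P_ax|=|a||x|$, so $P_aP_b+P_bP_a=2\ip abI$. With $\rho=|x|^2$,
\[
 \ip{\nabla f_a}{\nabla f_b}=\ip ab\rho,\qquad \ip{\nabla f_a}{\nabla\rho}=4f_a,\qquad|\nabla\rho|^2=4\rho .
\]
The heavy-ball classes are therefore the level sets of $(uv,\rho)$. The projection of $x\neq0$ onto $\spn\{P_ax\}$ has squared norm $4|u|^2|v|^2/\rho$. So when $|u|\ne|v|$ we have $\dim H_x=9$, and the class has dimension seven.

Every nonempty product of distinct matrices among $P_{e_1},\dots,P_{e_8}$ anticommutes with one of them, and so has trace zero. The $256$ ordered products are thus orthogonal and span all $16\times16$ matrices. The active space at $x\ne0$ is nonzero and invariant under them, so it is $\R^{16}$. If $Q$ is orthogonal and $F(x'+Q\xi)=F(x+\xi)$ for all $\xi$, the quadratic terms show that $Q$ commutes with every $P_a$. Hence $Q=\pm I$, and the linear terms give $x'=Qx$. By Theorem~\ref{thm:rigid}, the class of $x$ under Nesterov momentum is $\{\pm x\}$.
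\end{example}

\begin{example}[A Gram that gradient descent cannot detect]\label{ex:gd}
Take as weights a vector $u\in\R^4$ and six skew $4\times4$ matrices $X_k$, with the entries above the diagonal as coordinates. Put
\[
 F(u,X)=(u,q),\qquad q=\tfrac12\textstyle\sum_k|X_ku|^2 .
\]
For symmetric $B$ write $\mathsf R_BX=BX+XB$. Then $\nabla_{X_k}q=\mathsf R_{uu^\top}X_k$. Since $u^\top X_ku=0$, a gradient step sends $X_k$ to $AX_kA$, where $A=I+\gamma_1a_5uu^\top$. The form
\[
 \kappa(\xi,\zeta)=\textstyle\sum_k(\xi^\top X_k\zeta)^2
\]
is replaced by $\kappa(A\xi,A\zeta)$. It also determines $q=\frac12\sum_i\kappa(e_i,u)$ and $\nabla_uq$. Hence $(u,\kappa)$ is an exact state for gradient descent.

Let $C_{ij,lm}=\sum_k(X_k)_{ij}(X_k)_{lm}$. This $6\times6$ matrix is positive definite when the $X_k$ are linearly independent, and $\kappa$ is its quadratic form on $\omega=\xi\wedge\zeta$. Such $\omega$ satisfy $\omega_{12}\omega_{34}-\omega_{13}\omega_{24}+\omega_{14}\omega_{23}=0$. Add $s$ to $C_{12,34}$ and $C_{14,23}$, and subtract $s$ from $C_{13,24}$, keeping the matrix symmetric. For small $s\ne0$ the result comes from another tuple $X'$ with the same $\kappa$. Gradient descent cannot separate $(u,X)$ from $(u,X')$.

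For a symmetric operator $L$ on skew matrices, put $q_L=\frac12\sum_k\ip{X_k}{LX_k}$. Since $u$ is an output, the derivatives $\partial_{u_i}\partial_{u_j}q$ are Gram words. Their span contains $q_L$ for every $L=\mathsf R_B$. Also $\ip{\nabla q_L}{\nabla q_{L'}}=q_{LL'+L'L}$. Let $E_{ij}$ be the matrix units. The operators $\mathsf R_{E_{11}}$ and $\mathsf R_{E_{22}}$ commute, and their product $\Pi$ projects onto the $12$ entry. For $B=E_{13}+E_{31}+E_{24}+E_{42}$ and $L=\mathsf R_B^2$, we have $LX=2X+2BXB$. So the span of the Gram words contains $q_\Pi$, $q_L$ and
\[
 \ip{\nabla q_\Pi}{\nabla q_L}=2(C_{12,12}+C_{12,34}).
\]
This differs by $2s$ between the two checkpoints. Heavy ball separates them, and so do their affordable protocols.
\end{example}

\section{Synthesis}
For an analytic model, the exact state of learning depends on the optimizer. AdamW with controllable step sizes is tied to coordinates and admits only signed partitions. From zero buffers, mixed momentum forgets the coordinates and retains the Euclidean geometry of the active space. Heavy ball retains the iterated Grams and nothing else. At regular checkpoints this is exactly the information that decides which protected responses are affordable over any number of writes.

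A reduction that is exact for one optimizer can therefore fail for its nearest neighbor. In Example~\ref{ex:oct} nine numbers predict every heavy-ball trajectory from rest, while Nesterov momentum distinguishes all sixteen weights up to a common sign. All of these statements concern exact equality and give no lower bound on the size of a separating response. A geometric description of the classes of plain gradient descent, and the classification for AdamW at a constant step size, remain open.

\begin{thebibliography}{99}\small
\bibitem{albertini} F. Albertini and E. D. Sontag. For neural networks, function determines form. \emph{Neural Networks} 6 (1993), 975--990.
\bibitem{alexandrino} M. M. Alexandrino. Generalizations of isoparametric foliations. arXiv:math/0411103, 2004.
\bibitem{athanasiadis} C. A. Athanasiadis. Spectra of some interesting combinatorial matrices related to oriented spanning trees on a directed graph. \emph{J. Algebraic Combin.} 5 (1996), 5--11.
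\bibitem{butcher} J. C. Butcher. Coefficients for the study of Runge--Kutta integration processes. \emph{J. Austral. Math. Soc.} 3 (1963), 185--201.
\bibitem{cortes} J. Cort\'es, A. van der Schaft and P. E. Crouch. Characterization of gradient control systems. \emph{SIAM J. Control Optim.} 44 (2005), 1192--1214.
\bibitem{fefferman} C. Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10 (1994), 507--555.
\bibitem{hermann} R. Hermann and A. J. Krener. Nonlinear controllability and observability. \emph{IEEE Trans. Automat. Control} 22 (1977), 728--740.
\bibitem{jakubczyk} B. Jakubczyk and E. D. Sontag. Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. \emph{SIAM J. Control Optim.} 28 (1990), 1--33.
\bibitem{kim} B. J. Kim. Same function, different trajectory: no standard optimizer is equivariant to Transformer reparameterization. arXiv:2610.18085, 2026.
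\bibitem{krener} A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control} 12 (1974), 43--52.
\bibitem{lewis} A. D. Lewis and R. M. Murray. Configuration controllability of simple mechanical control systems. \emph{SIAM J. Control Optim.} 35 (1997), 766--790.
\bibitem{adamw} I. Loshchilov and F. Hutter. Decoupled weight decay regularization. ICLR, 2019.
\bibitem{aggmo} J. Lucas, S. Sun, R. Zemel and R. Grosse. Aggregated momentum: stability through passive damping. ICLR, 2019.
\bibitem{qhm} J. Ma and D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. ICLR, 2019.
\bibitem{marcotte} S. Marcotte, G. Peyr\'e and R. Gribonval. Intrinsic training dynamics of deep neural networks. arXiv:2508.07370, 2025.
\bibitem{mclachlan} R. I. McLachlan and A. Murua. The Lie algebra of classical mechanics. arXiv:1905.07554, 2019.
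\bibitem{mrquad} R. A. E. Mendes and M. Radeschi. Singular Riemannian foliations and their quadratic basic polynomials. arXiv:1611.02067, 2016.
\bibitem{mr} R. A. E. Mendes and M. Radeschi. Laplacian algebras, manifold submetries, and the inverse invariant theory problem. \emph{Geom. Funct. Anal.} 30 (2020), 536--573.
\bibitem{radeschi} M. Radeschi. Clifford algebras and new singular Riemannian foliations in spheres. \emph{Geom. Funct. Anal.} 24 (2014), 1660--1682.
\bibitem{sutskever} I. Sutskever, J. Martens, G. Dahl and G. Hinton. On the importance of initialization and momentum in deep learning. ICML, 2013.
\bibitem{fingerprints} Q. Wang. Fiber fingerprints of hidden learning-state dynamics. arXiv:2608.15976, 2026.
\bibitem{wang} Q. Wang. Dynamics of protected state evolution. arXiv:2611.25541, 2026.
\bibitem{yiyou} J. Yi and L. You. Lost in discretization: which conservation laws survive gradient steps? arXiv:2612.47272, 2026.
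\end{thebibliography}
\end{document}
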